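\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fs}{F_{\rm sl}}
\newcommand{\Fy}{F_{\rm cy}}
\newcommand{\Fc}{F_{\rm ch}}

\begin{document}

\title{Tight worst-case complexity of the Hessian-based VMiPG method\\ on Student's $t$ fused weighted-lasso regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Hessian-based variable metric inexact proximal gradient method (VMiPG-H) of Zhang, Pan and Liu forms its metric by discarding the negative second derivatives of a separable loss and adding $\mu I$, with $\mu$ very small. We determine what a small $\mu$ costs on Student's $t$ regression with a fused weighted-lasso penalty. The dimensions are arbitrary, the norm of the design matrix and the initial objective gap are bounded, and subproblems are solved to a fixed relative accuracy. For all small $\mu$ and $\epsilon$, the worst-case number of iterations needed to bring the KKT residual below $\epsilon$ is of order $\epsilon^{-2}+\mu^{-1}\epsilon^{-4/3}$ under the method's own line search, when its constant is a fixed fraction of $\mu$. Under the Armijo line search it is of order $\epsilon^{-2}+\mu^{-3/4}\epsilon^{-3/2}$. With exact subproblem solutions, the second lower bound holds for all step-sizes in $(0,1]$ that give sufficient decrease, exact line search included, and the factor $\mu^{-3/4}$ persists if the iterates are only required to stay in the initial level set. Hence $\mu$ can be lowered to order $\epsilon^{2/3}$, and no further, without losing the $O(\epsilon^{-2})$ complexity of the proximal gradient method. The upper bounds hold for any convex regularizer and any smooth term with Lipschitz Hessian, provided the metrics are bounded and dominate both $\mu I$ and the Hessian plus $\mu I$.
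\end{abstract}

\section{Introduction}\label{sec1}

Let $\R^n$ carry the Euclidean inner product and norm. We consider the composite problem
\begin{equation}\label{prob}
 \min_{x\in\R^n}F(x):=f(x)+g(x)
\end{equation}
with a starting point $x^0\in{\rm dom}\,g$, under the following assumption.

\begin{assumption}\label{ass0}
\begin{description}
\item[(i)] $g:\R^n\to(-\infty,\infty]$ is proper, lower semicontinuous and convex;
\item[(ii)] $f:\R^n\to\R$ is twice differentiable and $\nabla^2f$ is Lipschitz continuous with modulus $M>0$;
\item[(iii)] the initial gap $\Delta:=F(x^0)-\inf F$ is finite.
\end{description}
\end{assumption}

The main example is Student's $t$ regression \cite{Aravkin12} with a weighted version of the fused lasso penalty \cite{Tibshirani05}:
\begin{equation}\label{model}
 f(x)=\sum_{i=1}^m\psi\big((Ax-b)_i\big),\qquad \psi(t):=\ln(1+t^2),\qquad
 g(x)=\nu\sum_{j=1}^{n-1}|x_j-x_{j+1}|+\sum_{j=1}^n\omega_j|x_j|,
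\end{equation}
where $A\in\R^{m\times n}$, $b\in\R^m$, and $\nu,\omega_1,\dots,\omega_n>0$. The scale parameter of the loss is absorbed in $A$ and $b$. On this model Zhang, Pan and Liu \cite{ZPL} report a large advantage for their method VMiPG-H over its quasi-Newton counterpart. At the iterate $x^k$ it approximately minimizes
\begin{equation}\label{sub}
 \Theta_k(x):=f(x^k)+\langle\nabla f(x^k),x-x^k\rangle+\tfrac12\langle x-x^k,G_k(x-x^k)\rangle+g(x)
\end{equation}
with the clipped Hessian
\begin{equation}\label{metric}
 G_k=A^{\top}{\rm Diag}\big([\psi''(Ax^k-b)]_+\big)A+\mu I,
\end{equation}
and then searches along the segment from $x^k$ to the approximate minimizer $y^k$. We ask how many iterations this takes when $\mu$ is small. Progress is measured by the KKT residual, and we write
\[
 r(x):=\|x-{\rm prox}_g(x-\nabla f(x))\|,\qquad N_\epsilon:=\inf\{k\ |\ r(x^k)<\epsilon\}.
\]

\subsection{Related work}\label{sec1.1}

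Put $d^k:=y^k-x^k$ and $p_k:=\Theta_k(x^k)-\Theta_k(y^k)$. Two tests for a step-size $\alpha$ are in use:
\begin{align}
 F(x^k)-F(x^k+\alpha d^k)&\ge\sigma\alpha\|d^k\|^2,\qquad \sigma\in(0,\mu/2),\tag{Q}\label{Q}\\
 F(x^k)-F(x^k+\alpha d^k)&\ge\tau\alpha p_k,\qquad\quad\ \ \tau\in(0,1).\tag{A}\label{A}
\end{align}
The Armijo test \eqref{A} is that of the VMILA method of Bonettini et al. \cite{Bonettini16,Bonettini17}, and is a variant of the test of Tseng and Yun \cite{Tseng09}. With the quadratic test \eqref{Q}, Zhang et al. \cite{ZPL} proved that bounded iterates converge for definable data, and that they converge at a local R-linear rate under a Kurdyka--{\L}ojasiewicz assumption with exponent $1/2$. They observed that lowering $\mu$ usually saves iterations, and ran their experiments with $\mu=10^{-5}$ and $\sigma=0.3\mu$. Their constants deteriorate as $\mu\to0$, and their analysis does not tell whether this is necessary.

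The available complexity bounds need only a Lipschitz gradient and metrics with eigenvalues between $\mu$ and a constant. They rest on a lower bound of order $\mu$ for the step-size. For an Armijo test, the analysis of Lee and Wright \cite{Lee19} gives $N_\epsilon=O(\mu^{-1}\epsilon^{-2})$. For \eqref{Q} with $\sigma$ a fixed fraction of $\mu$, the estimates in \cite[Section 3]{ZPL} give $O(\mu^{-2}\epsilon^{-2})$, as does \cite[Theorem 1]{Zhu24} for a closely related proximal Newton method. Other methods let $\mu$ vary with the residual, as in \cite{LiuPan24}. For $g=0$ and a Hessian shifted by a multiple of its most negative eigenvalue, Ueda and Yamashita \cite{Ueda10} proved the bound $O(\epsilon^{-2})$ when the regularization is of order $r(x^k)^{\varrho}$ with $\varrho\le1/2$. For smooth problems, cubic regularization \cite{Nesterov06} and safeguarded Newton methods \cite{Royer18,Gratton23,Zhou25} reach the order $\epsilon^{-3/2}$, up to a logarithm in some cases, using steps different from those considered here.

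On the side of lower bounds, Cartis, Gould and Toint \cite{Cartis10,Cartis17} used interpolation to construct functions on which steepest descent and Newton's method need about $\epsilon^{-2}$ iterations. Carmon et al. \cite{Carmon20} proved an $\Omega(\epsilon^{-3/2})$ oracle bound for functions with Lipschitz Hessian. Mascarenhas \cite{Mascarenhas07} and Jarre and Toint \cite{Jarre16} showed that line-search Newton methods can fail when the Hessians degenerate. These results do not quantify the effect of $\mu$, and their objectives are built for the purpose. We know of no earlier lower bound for the metric \eqref{metric} or for the model \eqref{model}.

Three ideas below come from earlier work. Estimating a backtracking step from the cubic Taylor bound is standard; see \cite{Royer18}. Functions that reveal one new coordinate per iteration are due to Nesterov \cite{Nesterov04} and were adapted to nonconvex problems in \cite{Carmon20}. It is also classical that a weak decrease test can accept near-cycles of Newton's method.

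\subsection{Our contribution}\label{sec1.2}

Let $\mathcal S$ be the class of instances $(A,b,\nu,\omega,x^0)$ of \eqref{model}, of any dimensions, with $\|A\|\le30$ and $\Delta\le30$. The number $30$ can be replaced by any larger constant. Worst cases are taken over $\mathcal S$ and over all runs in which each $y^k$ achieves at least a third of the optimal decrease of $\Theta_k$. The inexactness criterion of \cite{ZPL} guarantees this accuracy when its tolerances are at most $\mu/10$. The following results hold for all sufficiently small $\mu$ and $\epsilon$.

\begin{itemize}
\item[(1)] With the test \eqref{Q}, the worst-case value of $N_\epsilon$ is of order
\[
 \epsilon^{-2}+\sigma^{-1}\big(\mu+\epsilon^{2/3}\big)^{-2};
\]
see Theorems \ref{upper} and \ref{lowerQ}. When $\sigma$ is a fixed fraction of $\mu$, this is of order $\epsilon^{-2}+\mu^{-1}\epsilon^{-4/3}$.

\item[(2)] With the test \eqref{A}, the worst-case value is of order
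\[
 \epsilon^{-2}+\mu^{-3/4}\epsilon^{-3/2}.
\]
No other sufficient-decrease rule does better. On a single instance, with exact subproblem solutions, the lower bound holds for all step-sizes in $(0,1]$ that satisfy \eqref{A}, and for exact line search on $[0,1]$. For arbitrary step-sizes in $(0,1]$ that keep $F(x^k)\le F(x^0)$ we prove the weaker bound $\Omega(\epsilon^{-2}+\mu^{-3/4}\epsilon^{-1})$; see Theorem \ref{lowerA} and Corollary \ref{corA}.

\item[(3)] Consequently, under \eqref{A}, or under \eqref{Q} with $\sigma$ a fixed fraction of $\mu$, the complexity is $O(\epsilon^{-2})$ exactly when $\mu=\Omega(\epsilon^{2/3})$. Below this threshold \eqref{Q} is worse than \eqref{A} by the factor $(\epsilon^{2/3}/\mu)^{1/4}$. If $\mu$ is replaced by $\min\{1,r(x^k)^{\varrho}\}$, plain Armijo backtracking has complexity $O(\epsilon^{-2})$ exactly when $\varrho\le2/3$, and of order $\epsilon^{-9/4}$ for $\varrho=1$; see Corollary \ref{corrho}.

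\item[(4)] Under an error bound on the initial level set, the objective values generated with \eqref{Q} converge linearly with a factor independent of $\mu$, after a delay of $O(1/\sigma)$ iterations. A fixed one-dimensional problem, with a convex regularizer not of the form \eqref{model}, shows that this delay is sharp for $\sigma=0.3\mu$; see Corollary \ref{linear} and Example \ref{ex}.
\end{itemize}

The upper bounds hold under Assumption \ref{ass0} for all metrics satisfying Assumption \ref{ass1} below. The instances for the lower bounds in (1)--(3) depend on $\epsilon$ and on the parameters of the method.

\medskip\noindent
{\bf Notation.} We write $[t]_+:=\max\{t,0\}$ and apply scalar functions to vectors componentwise. The norm of a matrix is its spectral norm, $e_j$ is a coordinate vector, and ${\rm prox}_g(a)$ is the minimizer of $g+\frac12\|\cdot-a\|^2$. The minimizer of $\Theta_k$ is $\overline x^k$, and $\overline p_k:=\Theta_k(x^k)-\Theta_k(\overline x^k)$. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $\mu$, $\sigma$, $\epsilon$ or the dimensions.

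\section{Preliminaries}\label{sec2}

\subsection{The Student's $t$ loss}\label{sec2.1}

We have
\[
 \psi'(t)=\frac{2t}{1+t^2},\qquad \psi''(t)=\frac{2(1-t^2)}{(1+t^2)^2},\qquad \psi'''(t)=4\,{\rm Re}\,(t+{\rm i})^{-3}.
\]
Thus $|\psi'|\le1$, $\psi''\le2$ and $|\psi'''|\le4$. In particular, \eqref{model} satisfies Assumption \ref{ass0} with $M=4\|A\|^3$. A sample contributes to \eqref{metric} only if its residual lies in $(-1,1)$. Near the inflection point $-1$ the loss is described by
\begin{equation}\label{hdef}
 h(t):=\psi(t-1)-\ln2+t,\qquad h'(t)=\frac{t^2}{1+(1-t)^2},\qquad
 h''(t)=\psi''(t-1)=\frac{2t(2-t)}{(1+(1-t)^2)^2}.
\end{equation}
Hence $h(0)=0$, $h'(t)=t^2/2+O(t^3)$ and $h''(t)=t+O(t^2)$ as $t\to0$, and $h$ is concave on $(-\infty,0]$.

\subsection{Exact runs and block instances}\label{sec2.2}

An \emph{exact run} on \eqref{model} is a sequence
\[
 x^{k+1}=x^k+\alpha_kd^k,\qquad d^k=\overline x^k-x^k,\qquad \alpha_k\in(0,1],
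\]
where $G_k$ is given by \eqref{metric} with some $\mu_k\in(0,1]$ in place of $\mu$. Unless stated otherwise, $\mu_k=\mu$. In an exact run $p_k=\overline p_k$.

A \emph{lasso instance} is an instance of \eqref{model} with $\nu=0$ and positive weights $\omega_j$. Two lasso instances can be joined as \emph{blocks}, by taking a block diagonal design matrix. Then $F$, $\Theta_k$, $r^2$ and $\Delta$ are the sums of the corresponding quantities of the blocks, and $\|A\|$ is the larger of the two norms. The blocks interact only through the common $\alpha_k$ and $\mu_k$. The next lemma allows us to work with lasso instances only.

\begin{lemma}\label{embed}
For every lasso instance there is an instance of \eqref{model} with $\nu>0$, positive weights, and the same $\|A\|$ and $\Delta$, such that exact runs with the same $\alpha_k$ and $\mu_k$ have the same $p_k$, $\|d^k\|$, $r(x^k)$ and $F(x^k+\alpha d^k)$, $\alpha\in[0,1]$, on both instances.
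\end{lemma}
\begin{proof}
Take $0<\nu<\frac12\min_j\omega_j$ and order the variables as $w_0,x_1,w_1,\dots,x_n,w_n$. The new variables $w_j$ have zero columns, weight $3\nu$ and starting value $0$. Give $x_j$ the weight $\omega_j-2\nu$. By the triangle inequality the new penalty $\widetilde g$ satisfies
\[
 \widetilde g(x,0)=g(x),\qquad \widetilde g(x,w)\ge g(x)+\nu\|w\|_1 .
\]
The loss does not depend on $w$, and the new metric is block diagonal. So the infimum is unchanged. At any point with $w=0$, the subproblem and the proximal problem defining $r$ have solutions with $w=0$, whose $x$-parts solve the original problems.
\end{proof}

\section{Line-search based VMiPG-H method}\label{sec3}

We state the method for general metrics with the following properties.

\begin{assumption}\label{ass1}
There is $L\ge1$ such that, for all $k$, the matrix $G_k$ is symmetric and
\[
 \mu I\preceq G_k\preceq LI,\qquad G_k\succeq\nabla^2f(x^k)+\mu I .
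\]
\end{assumption}

For $\mu\le1$ the metric \eqref{metric} satisfies Assumption \ref{ass1} with $L=2\|A\|^2+1$.

\medskip
\noindent\rule{\textwidth}{0.6pt}

\noindent{\bf Algorithm 1 (line-search based VMiPG-H method)}

\noindent{\bf Input:} $\mu\in(0,1]$, $\beta\in(0,1)$, $x^0\in{\rm dom}\,g$, and one of the tests \eqref{Q} and \eqref{A}.

\noindent{\bf For} $k=0,1,2,\dots$, as long as $r(x^k)>0$, {\bf do}
\begin{enumerate}
\item Form $G_k$ and find $y^k$ such that
\begin{equation}\label{inexact}
 p_k\ge\overline p_k/3 .
\end{equation}
\item Let $\widehat\alpha_k$ be the largest number in $\{1,\beta,\beta^2,\dots\}$ that passes the test.
\item Set $\alpha_k:=1$ if $F(y^k)<F(x^k+\widehat\alpha_kd^k)$, and $\alpha_k:=\widehat\alpha_k$ otherwise. Set $x^{k+1}:=x^k+\alpha_kd^k$.
\end{enumerate}
\noindent{\bf end (For)}

\noindent\rule{\textwidth}{0.6pt}

\begin{remark}\label{rem1}
{\bf(a)} With the metric \eqref{metric}, the tests \eqref{Q} and \eqref{A} give the methods called VMiPG-H and VMILA-H in \cite{ZPL}. By \emph{plain backtracking} we mean the variant that always takes $\alpha_k=\widehat\alpha_k$. All upper bounds below hold for this variant too.

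\noindent{\bf(b)} The criterion of \cite{ZPL} requires $p_k>0$ and $\overline p_k-p_k\le\varepsilon_k\|d^k\|^2$. It implies \eqref{inexact} whenever $\varepsilon_k\le\mu/10$, a bound that \cite{ZPL} assumes for large $k$. Indeed, strong convexity of $\Theta_k$ gives
\begin{equation}\label{dbound}
 \|d^k\|\le\|x^k-\overline x^k\|+\|y^k-\overline x^k\|\le\sqrt{2/\mu}\,\Big(\sqrt{\overline p_k}+\sqrt{\overline p_k-p_k}\Big).
\end{equation}
Hence $(\sqrt5-1)^2(\overline p_k-p_k)\le\overline p_k$, and $(\sqrt5-1)^2>3/2$. Exact solutions satisfy both criteria, for any $\varepsilon_k$.
\end{remark}

\begin{lemma}\label{basic}
Under Assumptions \ref{ass0} and \ref{ass1} and condition \eqref{inexact}, the following hold for each $k$.
\begin{description}
\item[(i)] $p_k\ge r(x^k)^2/(6L)$ and $\mu\|d^k\|^2\le24p_k$.
\item[(ii)] For all $\alpha\in[0,1]$,
\[
 F(x^k)-F(x^k+\alpha d^k)\ge\alpha p_k+\tfrac{\mu}{2}\alpha\|d^k\|^2-\tfrac M6\alpha^3\|d^k\|^3 .
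\]
\end{description}
\end{lemma}
\begin{proof}
{\bf(i)} Let $e:={\rm prox}_g(x^k-\nabla f(x^k))-x^k$. Since $-\nabla f(x^k)-e\in\partial g(x^k+e)$, we have
\[
 \langle\nabla f(x^k),e\rangle+g(x^k+e)-g(x^k)\le-\|e\|^2.
\]
By convexity of $g$ and $G_k\preceq LI$, it follows that $\overline p_k\ge\Theta_k(x^k)-\Theta_k(x^k+e/L)\ge\|e\|^2/(2L)$. Also $\mu\|d^k\|^2\le8\overline p_k$ by \eqref{dbound}. Now use \eqref{inexact}.

\noindent{\bf(ii)} Taylor's formula with $G_k\succeq\nabla^2f(x^k)+\mu I$, and the strong convexity of $\Theta_k$, give respectively
\begin{align*}
 F(x^k+\alpha d^k)&\le\Theta_k(x^k+\alpha d^k)-\tfrac\mu2\alpha^2\|d^k\|^2+\tfrac M6\alpha^3\|d^k\|^3,\\
 \Theta_k(x^k+\alpha d^k)&\le F(x^k)-\alpha p_k-\tfrac\mu2\alpha(1-\alpha)\|d^k\|^2.
\end{align*}
Adding the two inequalities yields the claim.
\end{proof}

\begin{proposition}\label{decrease}
Under Assumptions \ref{ass0} and \ref{ass1}, Algorithm 1 is well defined. There is $c>0$, depending only on $M$, $\beta$ and (for the test \eqref{A}) $\tau$, such that for all $k$,
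\begin{align}
 F(x^k)-F(x^{k+1})&\ge c\min\big\{p_k,\ \sigma(\mu+p_k^{1/3})^2\big\}&&\text{with the test \eqref{Q}},\label{decQ}\\
 F(x^k)-F(x^{k+1})&\ge c\min\big\{p_k,\ (\mu p_k)^{3/4}\big\}&&\text{with the test \eqref{A}}.\label{decA}
\end{align}
\end{proposition}
\begin{proof}
Write $p=p_k$ and $d=d^k$. By Lemma \ref{basic} (i), $p>0$. Step 3 can only increase the decrease, so it suffices to consider $\widehat\alpha_k$.

By Lemma \ref{basic} (ii) and $\sigma<\mu/2$, the test \eqref{Q} is passed whenever $M\alpha^2\|d\|^3\le6p$. If $M\|d\|^3\le3p$, the unit step is accepted and decreases $F$ by at least $p/2$. Suppose that $M\|d\|^3>3p$. Either $\widehat\alpha_k=1$ or $\widehat\alpha_k/\beta$ was rejected, and in both cases $\widehat\alpha_k\ge\beta(3p/(M\|d\|^3))^{1/2}$. The decrease is then at least
\[
 \sigma\widehat\alpha_k\|d\|^2\ge\sigma\beta\,(3p\|d\|/M)^{1/2}\ge\sigma\beta\,(3p/M)^{2/3}.
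\]
Moreover, $\mu\|d\|^2\le24p<8M\|d\|^3$ gives $\|d\|>\mu/(8M)$, and hence $3p/M\ge\mu\|d\|^2/(8M)\ge(\mu/(8M))^3$. So $p^{1/3}\ge c(\mu+p^{1/3})$, which proves \eqref{decQ}.

The test \eqref{A} is passed whenever $M\alpha^2\|d\|^3\le6(1-\tau)p$. The decrease is therefore at least
\[
 \tau p\min\Big\{1,\ \beta\Big(\frac{6(1-\tau)p}{M\|d\|^3}\Big)^{1/2}\Big\}.
\]
Inserting $\|d\|^3\le(24p/\mu)^{3/2}$ gives \eqref{decA}.
\end{proof}

\section{Complexity analysis of Algorithm 1}\label{sec4}

\begin{theorem}\label{upper}
Suppose that Assumptions \ref{ass0} and \ref{ass1} hold. There is $C>0$, depending only on $L$, $M$, $\beta$ and (for the test \eqref{A}) $\tau$, such that for all $\epsilon>0$ every run of Algorithm 1 satisfies
\begin{align*}
 N_\epsilon&\le C\Delta\big[\epsilon^{-2}+\sigma^{-1}(\mu+\epsilon^{2/3})^{-2}\big]&&\text{with the test \eqref{Q}},\\
 N_\epsilon&\le C\Delta\big[\epsilon^{-2}+\mu^{-3/4}\epsilon^{-3/2}\big]&&\text{with the test \eqref{A}}.
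\end{align*}
\end{theorem}
\begin{proof}
For $k<N_\epsilon$ we have $p_k\ge\epsilon^2/(6L)$ by Lemma \ref{basic} (i). The right-hand sides of \eqref{decQ} and \eqref{decA} increase with $p_k$, and the total decrease of $F$ is at most $\Delta$.
\end{proof}

The same estimate shows where $\mu$ and $\sigma$ enter a linear rate.

\begin{corollary}\label{linear}
Suppose that Assumptions \ref{ass0} and \ref{ass1} hold, and that there is $\kappa>0$ such that $r(x)^2\ge\kappa(F(x)-\inf F)$ whenever $F(x)\le F(x^0)$. There are $\lambda\in(0,1)$ and $C>0$, depending only on $L,M,\beta,\kappa$ and $\Delta$, such that Algorithm 1 with the test \eqref{Q} satisfies
\[
 F(x^k)-\inf F\le\Delta\,\lambda^{\,k-C/\sigma}\qquad\text{for all }k.
\]
\end{corollary}
\begin{proof}
Let $E_k:=F(x^k)-\inf F$. By Lemma \ref{basic} (i) and \eqref{decQ}, we have $E_k-E_{k+1}\ge c\min\{E_k,\sigma E_k^{2/3}\}$ for some $c\in(0,1)$. When the second term is the smaller one, concavity of the cube root gives $E_k^{1/3}-E_{k+1}^{1/3}\ge c\sigma/3$. This happens at most $3\Delta^{1/3}/(c\sigma)$ times. At every other iteration $E_{k+1}\le(1-c)E_k$.
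\end{proof}

The delay of order $1/\sigma$ occurs on a problem that does not depend on $\mu$.

\begin{example}\label{ex}
Let $n=1$, $f=\psi$ and $x^0=1$. Let $g$ be the even function with $g(0)=0$ and
\[
 g'(x)=\begin{cases}0,&0\le x\le1/\sqrt3,\\ \psi'(x)-2x\psi''(x),&1/\sqrt3\le x\le1,\\ 1,&x\ge1.\end{cases}
\]
The function $g'$ is Lipschitz continuous. On $(1/\sqrt3,1)$ one computes
\[
 g''(x)=\frac{24x^2-6x^4-2}{(1+x^2)^3}\ge1,\qquad \frac{F'(x)}{F''(x)}=\frac{x(1+x^2)}{3-x^2}.
\]
Thus $g$ is convex, and $F$ is strongly convex on its initial level set $[-1,1]$. Since $g'$ is Lipschitz continuous, $|F'|\le Cr$. So the error bound of Corollary \ref{linear} holds.

Let $\mu\le0.01$ and $\sigma\le\mu/3$, and use \eqref{metric} with exact subproblem solutions. Suppose that $x:=x^k\in[0.9,1]$. For $e\in[0,2\mu]$,
\[
 \Theta_k'(-x+e)=\psi''(x)e+g'(x)-g'(x-e)-\mu(2x-e).
\]
This is negative at $e=0$ and nonnegative at $e=2\mu$. Hence $y^k=-x'$ for some $x'\in[x-2\mu,x)$, and $\|d^k\|=x+x'$. As $\psi''$ decreases on $[0,1]$, the equation $\Theta_k'(y^k)=0$ gives $F'(x)-F'(x')\ge\mu(x+x')$. On $[0.88,1)$ we have $F'/F''\ge0.7$, so
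\[
 F(x^k)-F(y^k)=F(x)-F(x')\ge0.7\mu(x+x')\ge0.35\mu\|d^k\|^2 .
\]
The unit step therefore passes \eqref{Q}. By symmetry and induction, $|x^k|\ge0.9$ for all $k\le1/(20\mu)$, while the minimizer is $0$. So for $\sigma=0.3\mu$, the term $C/\sigma$ in Corollary \ref{linear} cannot be replaced by $o(1/\sigma)$.
\end{example}

\section{Lower bounds for fused weighted-lasso regressions}\label{sec5}

The hard instances are made of three kinds of blocks: a slope, a cycle and a chain. By Lemma \ref{embed}, it suffices to construct lasso instances with $\|A\|\le30$ and $\Delta\le30$.

\subsection{A slope}\label{sec5.1}

The first block is almost linear on a long interval, although its clipped Hessian is of order one there. It can be crossed only when the sum of the step-sizes is large.

\begin{lemma}\label{slope}
Let $\delta\in(0,1]$ and $T\ge1$. There is a lasso instance $\Fs$ in one variable $z$, with $\|A\|=3$ and initial gap at most $8\delta^2T$, that has the following property. In every exact run on an instance containing this block, and for every $k$ with $\sum_{i<k}\alpha_i\le T$, the $z$-component $d_z^k$ of the direction satisfies
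\[
 \delta/3\le|d_z^k|\le2\delta,\qquad \Fs(z^k)-\Fs(z^k+d_z^k)\ge\delta|d_z^k|,
\]
and $r(x^k)\ge\delta$.
\end{lemma}
\begin{proof}
Let $z^0:=2\delta(T+1)$, and choose an integer $K$ with $z^0/\sqrt K\le1/3$ and $6(z^0)^5/K^2\le\delta$. Write $\zeta=z/\sqrt K$. Take $K$ copies of each of the three samples with residuals $\zeta$, $2\zeta-\sqrt3$ and $2\zeta+\sqrt3$, and take the weight $\delta$. Then $\|A\|=3$. The identity
\[
 (1+\zeta^2)\big(1+(2\zeta-\sqrt3)^2\big)\big(1+(2\zeta+\sqrt3)^2\big)=16(1+\zeta^6)
\]
shows that $\Fs(z)=K\ln16+K\ln(1+z^6/K^3)+\delta|z|$. Hence $0$ is the minimizer and $\delta\le\Fs'\le2\delta$ on $(0,z^0]$. The initial gap is at most $2\delta z^0\le8\delta^2T$.

For $z\in[0,z^0]$ we have $|2\zeta\pm\sqrt3|>1$, so the metric equals $G=\psi''(\zeta)+\mu_k\in[1,3]$. If $z\in[2\delta,z^0]$, then $z-\Fs'(z)\ge0$. In that case the direction is $-\Fs'(z)/G$, and the $z$-component of the residual is $\Fs'(z)$. All the claims therefore hold when $z^k\in[2\delta,z^0]$. By induction, $z^0\ge z^k\ge z^0-2\delta\sum_{i<k}\alpha_i\ge2\delta$ as long as $\sum_{i<k}\alpha_i\le T$.
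\end{proof}

Taking $\delta=\epsilon\le1$ and $T=\epsilon^{-2}$, we obtain an instance in $\mathcal S$ on which
\begin{equation}\label{eps2}
 N_\epsilon>\epsilon^{-2}\quad\text{for every exact run.}
\end{equation}

\subsection{A cycle, and the lower bound for the quadratic test}\label{sec5.2}

The test \eqref{Q} accepts a step of length $s$ that decreases $F$ by only $\sigma s^2$. The next block has a cycle of steps with length of order $s$, along which the objective is constant and the residual is at least of order $s^{3/2}$.

\begin{proposition}\label{cycle}
There is an absolute constant $s_0\in(0,1/4)$ with the following property. For all $s\in(0,s_0]$ and $\mu\in(0,s_0s]$, there are a lasso instance $\Fy$ with $18$ samples and $12$ variables, and points $P_j$, $j\in\mathbb Z/6\mathbb Z$, such that
\begin{description}
\item[(i)] $\|A\|\le30$, and $\Fy(P_j)$ is independent of $j$ and at most $13$;
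\item[(ii)] the exact solution of the subproblem at $P_j$ is $P_{j+1}$, and $\|P_{j+1}-P_j\|^2=2s^2$;
\item[(iii)] $r(P_j)\ge s^{3/2}/3$.
\end{description}
\end{proposition}
\begin{proof}
All indices are taken modulo $6$, and all constants in $O(\cdot)$ are absolute. Let
\[
 (t_0,\dots,t_5)=(0,14,7,4,2,1),\qquad (w_0,\dots,w_5)=(1,1,0,-1,-1,0).
\]
Then $\sum_it_i=28$ and $\sum_iw_i=0$, and the numbers $\rho_l:=\sum_iw_iw_{i+l}$ are $(\rho_0,\dots,\rho_5)=(4,2,-2,-4,-2,2)$. The variables are $u,v\in\R^6$, and the $18$ samples have the residuals
\[
 \xi_i=-1+\sum_lt_{i+l}u_l,\qquad
 \eta_i=\sqrt3+\sqrt{18s}\sum_lw_{i+l}u_l+\frac{\sqrt2}{3}v_{i-1},\qquad
 \zeta_i=\frac{\sqrt s}{4}\sum_lw_{i+l}u_l+v_i .
\]
The penalty is $\omega_u\|u\|_1+\omega_v\|v\|_1$, with weights chosen below. Put $P_j:=(se_j,0)$. The permutation of variables that replaces $u_l$ by $u_{l-1}$ and $v_i$ by $v_{i+1}$ permutes the samples, preserves the penalty, and maps $P_j$ to $P_{j+1}$. It therefore suffices to treat $j=0$.

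The residuals at $P_j$ are
\[
 \xi_i=-1+st_{i+j},\qquad \eta_i=\sqrt3+\sqrt{18}\,s^{3/2}w_{i+j},\qquad \zeta_i=\tfrac14s^{3/2}w_{i+j}.
\]
Form the subproblem at $P_0$, and let $\gamma$ be the gradient of its smooth part at $P_1$. Then $\gamma=A^{\top}\pi+\mu(P_1-P_0)$, where a sample with residual $a$ at $P_0$ and $a'$ at $P_1$ has the entry $\psi'(a)+[\psi''(a)]_+(a'-a)$ in $\pi$. Using \eqref{hdef}, $t_i\ge0$, $\psi''(\sqrt3)=-1/4$ and $\psi''(0)=2$, we find for small $s$ that
\begin{align*}
 \pi_i^{\xi}&=-1+\tfrac12s^2\,t_i(2t_{i+1}-t_i)+O(s^3),\\
 \pi_i^{\eta}&=\tfrac{\sqrt3}{2}-\tfrac{\sqrt{18}}{4}s^{3/2}w_i+O(s^3),\\
 \pi_i^{\zeta}&=\tfrac12s^{3/2}w_{i+1}+O(s^3).
\end{align*}
The numbers $t_i(2t_{i+1}-t_i)$ are $(0,0,7,0,0,-1)$. Hence
\[
 \gamma_{u_l}=-28+\tfrac12s^2\Gamma_l+O(s^3+\mu s),\qquad \Gamma_l:=7t_{l+2}-t_{l+5}-9\rho_l+\tfrac14\rho_{l-1}.
\]
The values are as follows.
\[
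\begin{array}{c|cccccc}
 l&0&1&2&3&4&5\\ \hline
 7t_{l+2}-t_{l+5}&48&28&0&0&-4&96\\
 -9\rho_l&-36&-18&18&36&18&-18\\
 \rho_{l-1}/4&0.5&1&0.5&-0.5&-1&-0.5\\ \hline
 \Gamma_l&12.5&11&18.5&35.5&13&77.5
\end{array}
\]
The minimum is attained only at $l=1$. As $s^3+\mu s\le2s_0s^2$, a small $s_0$ ensures that $\gamma_{u_1}<\gamma_{u_l}<0$ for all $l\ne1$. In the $v$-components the terms of order $s^{3/2}$ cancel:
\[
 \gamma_{v_i}=\pi_i^{\zeta}+\tfrac{\sqrt2}{3}\pi_{i+1}^{\eta}=\tfrac{1}{\sqrt6}+O(s^3).
\]
Now choose $\omega_u:=-\gamma_{u_1}>0$ and $\omega_v:=\max_i\gamma_{v_i}>0$. Then $-\gamma\in\partial g(P_1)$, which proves (ii).

No such cancellation occurs in the true gradient. Since $w_1-w_2=1$,
\[
 \partial_{v_1}f(P_0)=\psi'(\zeta_1)+\tfrac{\sqrt2}{3}\psi'(\eta_2)=\tfrac1{\sqrt6}+\tfrac12s^{3/2}+O(s^3).
\]
As $v=0$ at $P_0$, it follows that $r(P_0)\ge\partial_{v_1}f(P_0)-\omega_v\ge s^{3/2}/3$ for small $s_0$. This is (iii). Finally, $\|A\|\le28+\sqrt{11}/3+O(\sqrt s)$ and $\Fy(P_0)=18\ln2+O(s)$, which gives (i).
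\end{proof}

\begin{theorem}\label{lowerQ}
There are absolute constants $c,\mu_0,\epsilon_0>0$ with the following property. For all $\mu\in(0,\mu_0]$, $\sigma\in(0,\mu/2)$ and $\epsilon\in(0,\epsilon_0]$, there is an instance in $\mathcal S$ on which Algorithm 1, with the metric \eqref{metric}, the test \eqref{Q}, any $\beta$ and exact subproblem solutions, has
\[
 N_\epsilon\ge c\big[\epsilon^{-2}+\sigma^{-1}(\mu+\epsilon^{2/3})^{-2}\big].
\]
Hence the first bound of Theorem \ref{upper} is tight on $\mathcal S$ in this range.
\end{theorem}
\begin{proof}
In view of \eqref{eps2}, only the second term needs an instance. Let $s:=\max\{(3\epsilon)^{2/3},\mu/s_0\}$, and take $\mu_0$ and $\epsilon_0$ so small that $s\le s_0$. Join the cycle, started at $P_0$, with the slope for $\delta^2:=12\sigma s^2\le1$ and $T:=\delta^{-2}$. Since $\Fy\ge0$, the initial gap is at most $13+8$.

Suppose that $k\le T$ and that all previous steps were unit steps. The cycle block is then at $P_k$, and $\|d^k\|^2=2s^2+(d_z^k)^2$. By Proposition \ref{cycle}, Lemma \ref{slope} and $\sigma\le1/4$,
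\[
 F(x^k)-F(y^k)\ge\delta|d_z^k|\ge\frac{\delta^2}{6}+\frac{(d_z^k)^2}{4}\ge\sigma\|d^k\|^2 .
\]
So the unit step is accepted again. Thus $r(x^k)\ge s^{3/2}/3\ge\epsilon$ for all $k\le T$, and $N_\epsilon>1/(12\sigma s^2)$. It remains to note that $s\le C(\mu+\epsilon^{2/3})$.
\end{proof}

\subsection{A chain}\label{sec5.3}

A test that demands more decrease rejects the cycle. To defeat all such tests, we build a block in which some coordinate always has zero clipped curvature and a slope of at least $cs^2$. The direction is then at least $cs^2/\mu$ in that coordinate, while the objective starts to rise after a distance of order $s$.

Fix $s\in(0,1/10]$ and put $\ell:=\lfloor10^{-3}s^{-3}\rfloor\ge s^{-3}/2000$. For $u\in\R^\ell$, with the conventions $u_0:=s$ and $u_{\ell+1}:=0$, let
\[
 \Fc(u):=\sum_{j=1}^{\ell}\psi(u_j-s-1)+\sum_{j=1}^{\ell+1}\psi\Big(1+\frac{u_{j-1}+u_j}{8}\Big)+\omega\|u\|_1,\qquad \omega:=\tfrac34-h'(-s).
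\]
This is a lasso instance with $\|A\|\le2$, and we start it at $u^0=0$. By \eqref{hdef}, for $u\ge0$,
\begin{equation}\label{chainform}
 \Fc(u)={\rm const}+\sum_{j=1}^{\ell}W(u_j)-\sum_{j=1}^{\ell+1}\chi(u_{j-1}+u_j),
\end{equation}
where $W(t):=h(t-s)-h(-s)-h'(-s)t$ and $\chi(t):=-h(-t/8)$. On $[0,\infty)$ the function $\chi$ is convex and increasing, and
\begin{equation}\label{chibound}
 \chi(0)=0,\qquad \chi'(t)\le t^2/1024,\qquad \chi'(s)\ge s^2/1536 .
\end{equation}

\begin{lemma}\label{coercive}
For all $u\in\R^\ell$,
\[
 \Fc(u)-\Fc(0)\ge\frac1{30}\sum_{j=1}^\ell\min\{[u_j]_+,1\}^3-0.008 .
\]
\end{lemma}
\begin{proof}
Where $u_j<0$, the partial derivative $\partial_j\Fc$ is at most $\frac14-\omega<0$, because $\psi'(u_j-s-1)<0$ and $|\psi'|\le1$. So $\Fc(u)\ge\Fc([u]_+)$, and we may assume that $u\ge0$. By convexity, $\chi(a+b)\le\frac12\chi(2a)+\frac12\chi(2b)$. Also $\chi(2s)\le s^3$ by \eqref{chibound}. Hence \eqref{chainform} gives
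\[
 \Fc(u)-\Fc(0)\ge\sum_{j=1}^\ell V(u_j)-s^3,\qquad V(t):=W(t)-\chi(2t).
\]
Here $V(0)=0$ and $V'(t)=h'(t-s)-h'(-s)-\frac14h'(-t/4)$.

The function $\phi(t):=t^2/(2+t^2)$ is increasing on $[0,\infty)$. It satisfies $h'(-t)\le\phi(t)\le h'(t)$ there, and $\phi(s)\le\frac14\phi(3s)$. On $[0,4s]$ we get $V'\ge-s^2$. For $t\ge4s$ we get
\[
 V'(t)\ge\big(1-\tfrac14-\tfrac14\big)\phi(3t/4),
\]
which is positive, and is at least $t^2/10$ if $t\le1$. Integrating, $V(t)\ge\min\{t,1\}^3/30-7s^3$ for all $t\ge0$. The claim follows from $(7\ell+1)s^3\le0.008$.
\end{proof}

Let $B(u)$ be the sum of $u_j^3$ over all $j\in\{1,\dots,\ell\}$ with $u_j\ge4s$.

\begin{lemma}\label{onestep}
Consider iteration $k$ of an exact run on an instance containing the chain. Suppose that the chain block is at $u\in[0,1)^\ell$, and let $d$ be the chain component of the direction.
\begin{description}
\item[(i)] If $u_j\le s$, then $d_j\ge0$. If in addition $u_{j-1}\ge s$, then $d_j\ge s^2/(1536\mu_k)$. If $u_{j-1}=u_j=u_{j+1}=0$, then $d_j=0$.
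\item[(ii)] If $u_j>s$, then $u_j+\alpha d_j-s\ge2^{-\alpha}(u_j-s)$ for all $\alpha\in[0,1]$.
\item[(iii)] If $\mu_k\le s$, then $p_k\ge B(u)/200$.
\end{description}
\end{lemma}
\begin{proof}
The samples in the second sum of $\Fc$ have residuals at least $1$, so they do not enter the metric. The metric is therefore diagonal on the chain, with entries $G_j=[h''(u_j-s)]_++\mu_k$. Let
\[
 q_j:=\partial_jf+\omega=h'(u_j-s)-h'(-s)-\chi'(u_{j-1}+u_j)-\chi'(u_j+u_{j+1}).
\]
The subproblem is separable, and $d_j=-q_j/G_j$ provided that $u_j-q_j/G_j\ge0$. The estimates in (i) and (ii) verify this proviso.

\noindent{\bf(i)} Here $G_j=\mu_k$, and $h'(u_j-s)\le h'(-s)$ by concavity. Thus $q_j\le-\chi'(u_{j-1})\le0$, and the first two claims follow from \eqref{chibound}. In the last case $q_j=0$.

\noindent{\bf(ii)} Let $t:=u_j-s\in(0,1)$. Then $q_j\le h'(t)$ and $G_j\ge h''(t)$, so
\[
 \frac{q_j}{G_j}\le\frac{h'(t)}{h''(t)}=\frac t2\cdot\frac{2-2t+t^2}{2-t}\le\frac t2 .
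\]
Now use $1-\alpha/2\ge2^{-\alpha}$.

\noindent{\bf(iii)} Let $J:=\{j\,|\,u_j\ge4s\}$. For $j\in J$ we have
\[
 h'(u_j-s)-h'(-s)\ge\tfrac12(u_j-s)^2-\tfrac12s^2\ge\tfrac14u_j^2,\qquad G_j\le4(u_j-s)+s\le4u_j .
\]
For $j\in J$ and $j'=j\pm1$, the product $u_j(u_j+u_{j'})^2$ is at most $4u_j^3$ if $j'\notin J$, and at most $4u_j^3+4u_{j'}^3$ if $j'\in J$. By \eqref{chibound},
\[
 \sum_{j\in J}q_ju_j\ge\Big(\frac14-\frac{16}{1024}\Big)B(u)\ge\frac{B(u)}5 .
\]
Multiply the coordinates in $J$ by $19/20$ and leave all other variables fixed. This decreases $\Theta_k$ by at least $B(u)/100-4B(u)/800=B(u)/200$.
\end{proof}

\subsection{Lower bounds for general step-size rules}\label{sec5.4}

Join the chain with the slope for $\delta=\epsilon$ and $T=10^{-3}\epsilon^{-2}$, where $\epsilon$ is so small that $T\ge34$. Call the result $\mathcal I(s,\epsilon)$. By Lemmas \ref{slope} and \ref{coercive}, it has $\|A\|=3$ and $\Delta\le0.016$.

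Consider an exact run on $\mathcal I(s,\epsilon)$ with $F(x^k)\le F(x^0)$ for all $k$. Then $\Fc(u^k)-\Fc(0)\le0.008$, so Lemma \ref{coercive} gives $\sum_j\min\{[u_j^k]_+,1\}^3\le0.48$. Together with Lemma \ref{onestep} (i)--(ii), an induction on $k$ shows that
\begin{equation}\label{invariants}
 u^k\in[0,1)^\ell,\qquad B(u^k)\le1,\qquad u_j^k=0\ \text{ for }j>k .
\end{equation}

Split the iterations $0,1,2,\dots$ into consecutive \emph{windows}, closing a window as soon as its step-sizes sum to at least $17$. The sum over a window is then less than $18$. By Lemma \ref{slope}, if $N_\epsilon$ is finite then $\sum_{k<N_\epsilon}\alpha_k>T$. Therefore
\begin{equation}\label{count}
 \text{if $N_\epsilon<\ell$, then $\{0,\dots,N_\epsilon-1\}$ contains at least $T/36$ complete windows.}
\end{equation}

The next proposition is the main step. A window with few iterations throws many chain coordinates far beyond $s$, and they cannot return before the window ends. Their presence makes $p_k$ large.

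\begin{proposition}\label{window}
There is an absolute constant $c_0>0$ with the following property. Consider an exact run on $\mathcal I(s,\epsilon)$ with $F(x^k)\le F(x^0)$ for all $k$, and let $0<\mu\le s$. Let $\mathcal W\subset\{0,\dots,\ell-1\}$ be a window, and let $\mathcal K\subset\mathcal W$ satisfy $\sum_{k\in\mathcal K}\alpha_k\ge16$ and $\mu_k\le\mu$ for all $k\in\mathcal K$. If $|\mathcal W|<c_0s/\mu$, then
\begin{description}
\item[(i)] $|\mathcal W|\ge c_0s^3\mu^{-3/2}$;
\item[(ii)] $\sum_{k\in\mathcal K}\min\{\alpha_kp_k,(\mu p_k)^{3/4}\}\ge c_0s^4/\mu$.
\end{description}
\end{proposition}
\begin{proof}
Put $D:=s^2/(1536\mu)$ and $\theta:=2^{21}s/D$, so that $\theta$ is an absolute multiple of $\mu/s$. We take $c_0$ so small that the hypothesis implies $|\mathcal W|<1/\theta$. Call an iteration $i\in\mathcal K$ \emph{long} if $\alpha_i\ge\theta$. The step-sizes of the other iterations in $\mathcal K$ sum to less than $1$, so those of the long ones sum to more than $15$. Let $Z_k$ be the sum of $\alpha_i^3$ over the long iterations $i<k$.

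Let $i$ be long. By \eqref{invariants} and $i<\ell$, there is a smallest index $j=j(i)\in\{1,\dots,\ell\}$ with $u_j^i\le s$. Then $u_{j-1}^i\ge s$, and Lemma \ref{onestep} (i) gives $u_j^{i+1}\ge\alpha_iD\ge2^{21}s$. By Lemma \ref{onestep} (ii) this coordinate stays above $s$ from then on, so distinct long iterations have distinct indices $j(i)$. The same lemma shows that for $i<k\le1+\max\mathcal W$,
\[
 u_{j(i)}^k-s\ge2^{-18}(\alpha_iD-s)\ge2^{-19}\alpha_iD\ge4s .
\]
Consequently,
\begin{equation}\label{stored}
 B(u^k)\ge2^{-57}D^3Z_k\qquad\text{for all }k\le1+\max\mathcal W .
\end{equation}

\noindent{\bf(i)} For $k=1+\max\mathcal W$, H\"older's inequality gives $Z_k\ge|\mathcal W|^{-2}$. By \eqref{invariants} and \eqref{stored}, $|\mathcal W|\ge cD^{3/2}$, which is the claim.

\noindent{\bf(ii)} Apply Lemma \ref{seq} in the appendix to the step-sizes of the long iterations. Those with $\theta\alpha_k^2>(\theta^2+Z_k)^{3/2}$ sum to less than $12$. Among the others, those with $Z_k<\theta^2$ satisfy $\alpha_k<2\theta$, and hence sum to less than $2$. There remains a set of long iterations, with step-sizes summing to more than $1$, on which
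\[
 Z_k\ge\theta^2\qquad\text{and}\qquad (2Z_k)^{3/4}\ge\theta^{1/2}\alpha_k .
\]
For such $k$, Lemma \ref{onestep} (iii) and \eqref{stored} give $p_k\ge cs^6\mu^{-3}Z_k$ with an absolute constant $c$. Therefore
\begin{align*}
 \alpha_kp_k&\ge c\,\alpha_ks^6\mu^{-3}(\mu/s)^2=c\,\alpha_ks^4/\mu,\\
 (\mu p_k)^{3/4}&\ge c\,s^{9/2}\mu^{-3/2}(\mu/s)^{1/2}\alpha_k=c\,\alpha_ks^4/\mu .
\end{align*}
Summing over this set proves (ii).
\end{proof}

We say that an exact run has \emph{sufficient decrease} with constant $\tau'>0$ if
\begin{equation}\label{SD}
 F(x^k)-F(x^{k+1})\ge\tau'\min\big\{\alpha_kp_k,\ (\mu p_k)^{3/4}\big\}\qquad\text{for all }k .
\end{equation}

\begin{remark}\label{rem2}
Condition \eqref{SD} holds with $\tau'=\tau$ for any step-sizes that satisfy \eqref{A}, however they are chosen. By \eqref{decA}, it also holds on $\mathcal S$ for any rule that decreases $F$ at least as much as Armijo backtracking does, with $\tau'$ depending only on $\beta$ and $\tau$. This covers Step 3 of Algorithm 1 under the test \eqref{A}, and exact minimization of $F(x^k+\alpha d^k)$ over $\alpha\in[0,1]$.
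\end{remark}

\begin{theorem}\label{lowerA}
For each $\tau'>0$ there are $c,\epsilon_0>0$ such that the following hold for all $\mu\in(0,1]$ and $\epsilon\in(0,\epsilon_0]$.
\begin{description}
\item[(i)] There is an instance in $\mathcal S$ on which every exact run satisfying \eqref{SD} has
\[
 N_\epsilon\ge c\big[\epsilon^{-2}+\mu^{-3/4}\epsilon^{-3/2}\big].
\]
\item[(ii)] There is an instance in $\mathcal S$ on which every exact run with $F(x^k)\le F(x^0)$ for all $k$ has
\[
 N_\epsilon\ge c\big[\epsilon^{-2}+\mu^{-3/4}\epsilon^{-1}\big].
\]
\end{description}
\end{theorem}
\begin{proof}
If $\mu>\epsilon^{2/3}$, both claims follow from \eqref{eps2}. Let $\mu\le\epsilon^{2/3}$. We use $\mathcal I(s,\epsilon)$, on which $N_\epsilon>T=10^{-3}\epsilon^{-2}$. For both choices of $s$ below we have $\mu\le s$, and $s\le1/10$ if $\epsilon_0$ is small. In both cases it suffices to show that $N_\epsilon\ge cs^{-3}$. This is clear if $N_\epsilon\ge\ell$. Otherwise \eqref{count} provides at least $T/36$ windows, and we apply Proposition \ref{window} to each of them with $\mathcal K=\mathcal W$.

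\noindent{\bf(i)} Let $c_1:=c_0\tau'$, $\Lambda:=\max\{1,1152/c_1\}$ and $s^4:=\Lambda\mu\epsilon^2$. By Proposition \ref{window} (ii) and \eqref{SD}, a window with fewer than $c_0s/\mu$ iterations decreases $F$ by at least $c_1\Lambda\epsilon^2$. Since $\Delta\le0.016$, the number of such windows is at most
\[
 \frac{0.016}{c_1\Lambda\epsilon^2}=\frac{16T}{c_1\Lambda}\le\frac{T}{72}.
\]
So at least $T/72$ windows have at least $c_0s/\mu$ iterations each. Hence $N_\epsilon\ge cs/(\mu\epsilon^2)\ge cs^{-3}$.

\noindent{\bf(ii)} Let $s^4:=\mu\epsilon^{4/3}$. Then $s^3\mu^{-3/2}=\mu^{-3/4}\epsilon\le s/\mu$. By Proposition \ref{window} (i), every window has at least $c_0\mu^{-3/4}\epsilon$ iterations. Hence $N_\epsilon\ge c\mu^{-3/4}\epsilon^{-1}=cs^{-3}$.
\end{proof}

Theorem \ref{upper}, Remark \ref{rem2} and Theorem \ref{lowerA} (i) together give the following conclusion.

\begin{corollary}\label{corA}
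Fix $\beta,\tau\in(0,1)$. For all $\mu\in(0,1]$ and all sufficiently small $\epsilon$, the worst-case value of $N_\epsilon$ on $\mathcal S$ for Algorithm 1 with the metric \eqref{metric} and the test \eqref{A} is $\epsilon^{-2}+\mu^{-3/4}\epsilon^{-3/2}$, up to factors depending only on $\beta$ and $\tau$.
\end{corollary}

Finally, we let the regularization follow the residual.

\begin{corollary}\label{corrho}
Fix $\varrho>0$ and $\beta,\tau\in(0,1)$. In \eqref{metric} replace $\mu$ by $\mu_k:=\min\{1,r(x^k)^{\varrho}\}$, and use \eqref{inexact} and plain backtracking with the test \eqref{A}. As $\epsilon\to0$, the worst-case value of $N_\epsilon$ on $\mathcal S$ is of order
\[
 \epsilon^{-\max\{2,\ 3(2+\varrho)/4\}}.
\]
\end{corollary}
\begin{proof}
Lemma \ref{basic} and Proposition \ref{decrease} concern a single iteration, so they hold with $\mu_k$ in place of $\mu$. Since $\mu_k\ge\epsilon^{\varrho}$ for $k<N_\epsilon$, the upper bound follows as in Theorem \ref{upper}. For $\varrho\le2/3$ the lower bound is \eqref{eps2}.

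Let $\varrho>2/3$. The metrics on $\mathcal I(s,\epsilon)$ have norm at most $L=19$. Put
\[
 c_1:=\tau\min\{c_0,1/(6L)\},\qquad \Lambda:=1152/c_1,\qquad \mu:=(\sqrt\Lambda\,\epsilon)^{\varrho},\qquad s^4:=\Lambda\mu\epsilon^2 .
\]
For small $\epsilon$ we have $\mu\le s\le1/10$. Consider the exact run on $\mathcal I(s,\epsilon)$, and suppose that $N_\epsilon<\ell$. Let $\mathcal W$ be one of the windows in \eqref{count}, with fewer than $c_0s/\mu$ iterations. Let $\mathcal K:=\{k\in\mathcal W\,|\,r(x^k)\le\sqrt\Lambda\,\epsilon\}$, so that $\mu_k\le\mu$ on $\mathcal K$.

If $\sum_{k\in\mathcal K}\alpha_k\ge16$, Proposition \ref{window} (ii) gives $\sum_{k\in\mathcal W}\alpha_kp_k\ge c_0\Lambda\epsilon^2$. Otherwise the step-sizes in $\mathcal W\setminus\mathcal K$ sum to more than $1$, and $p_k\ge\Lambda\epsilon^2/(6L)$ there by Lemma \ref{basic} (i). In both cases \eqref{A} shows that the window decreases $F$ by at least $c_1\Lambda\epsilon^2$. The count in the proof of Theorem \ref{lowerA} (i) now gives $N_\epsilon\ge cs^{-3}$, which also holds if $N_\epsilon\ge\ell$. Finally, $s^{-3}$ is of order $\epsilon^{-3(2+\varrho)/4}$.
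\end{proof}

\section{Conclusions}\label{sec6}

For Student's $t$ fused weighted-lasso regressions with bounded design norm and initial gap, we determined the worst-case iteration count of the clipped-Hessian method under both of its line searches, for all small $\mu$ and $\epsilon$. A fixed regularization of order $\epsilon^{2/3}$ already gives the best order that any fixed $\mu$ allows, namely $\epsilon^{-2}$. Below that level the Armijo test is optimal among sufficient-decrease rules with step-sizes in $(0,1]$, and the quadratic test of \cite{ZPL} is not. An improvement in this range therefore has to change the search direction or give up these restrictions on the step.

These are worst-case statements about outer iterations. The constants in the lower bounds are very small and have not been optimized, so the theorems do not predict the iteration counts in the experiments of \cite{ZPL}. We do not know whether the factor $\epsilon^{-1}$ in Theorem \ref{lowerA} (ii) can be raised to $\epsilon^{-3/2}$, or what the worst case is when the numbers of samples and variables are both fixed.

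\section*{Appendix}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\begin{lemma}\label{seq}
Let $\theta>0$ and $a_1,\dots,a_N\in(0,1]$, and put $Y_i:=\theta^2+\sum_{l<i}a_l^3$. The sum of those $a_i$ that satisfy $\theta a_i^2>Y_i^{3/2}$ is less than $12$.
\end{lemma}
\begin{proof}
First consider such indices with $Y_{i+1}\le2Y_i$. For each of them,
\[
 a_i=\frac{Y_{i+1}-Y_i}{a_i^2}\le\theta\,\frac{Y_{i+1}-Y_i}{Y_i^{3/2}}\le2^{3/2}\theta\int_{Y_i}^{Y_{i+1}}y^{-3/2}\,dy .
\]
Their sum is at most $2^{3/2}\theta\int_{\theta^2}^\infty y^{-3/2}dy=2^{5/2}<5.7$.

For an index with $Y_{i+1}>2Y_i$, we have $a_i\le Y_{i+1}^{1/3}$ and $Y_{i+1}<2a_i^3\le2$. From one such index to the next, $Y_{i+1}$ at least doubles. The sum of these $a_i$ is therefore at most $2^{1/3}/(1-2^{-1/3})<6.2$.
\end{proof}

\end{document}
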